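\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem*{theorem*}{Main Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}

\title[Gaussian kernels on four points]{Gaussian kernels on closed Riemannian manifolds lose positive definiteness on four points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Gaussian kernel; positive definite kernel; geodesic distance; farthest point; second difference.}

\begin{document}

\begin{abstract}
For every closed Riemannian manifold $(\M,g)$ of positive dimension and every $\lambda>0$, we exhibit four points at which the Gram matrix of $\exp\{-\lambda d_g^2\}$ has a negative eigenvalue. This gives an elementary proof of S.~Li's theorem on non-simply-connected manifolds, and removes its hypothesis on the fundamental group.
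\end{abstract}
\maketitle

\section{Main Result}\label{sec: main}

S.~Li \cite{li} proved that the geodesic Gaussian kernel on a non-simply-connected closed Riemannian manifold is never positive definite. The purpose of this note is to give a short proof, which applies whatever the fundamental group may be:

\begin{theorem*}
Let $(\M,g)$ be a closed Riemannian manifold of positive dimension, with geodesic distance $d_g$. Then there is no $\lambda>0$ for which the kernel $e^{-\lambda d_g^2(\bullet,\bullet)}$ is positive definite on $\M$.
\end{theorem*}

Manifolds are connected throughout, so that $d_g$ is finite. A non-simply-connected manifold is not a point, hence the main theorem of \cite{li} is a special case.

The proof evaluates one $4\times4$ quadratic form. Its geometric input is the Hopf--Rinow theorem and the fact that short geodesic segments minimise length. Its analytic input is Taylor's formula.

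\section{Background and preliminaries}\label{sec: background}

\subsection{Geodesics on closed manifolds}
Manifolds and Riemannian metrics are smooth, and \emph{closed} means compact with empty boundary. We need two textbook facts about a closed $(\M,g)$.
\begin{itemize}
\item[(G1)] For distinct $p,q\in\M$ there is a unit-speed geodesic $\gamma:\R\to\M$ with $\gamma(0)=p$ and $\gamma\big(d_g(p,q)\big)=q$. It satisfies $d_g\big(p,\gamma(t)\big)=t$ for $0\le t\le d_g(p,q)$. This is the Hopf--Rinow theorem; see do Carmo \cite[Chapter~7, \S2]{dc}.
\item[(G2)] If $\gamma:\R\to\M$ is a unit-speed geodesic and $t_0\in\R$, then $d_g\big(\gamma(s),\gamma(t)\big)=|s-t|$ for all $s,t$ sufficiently close to $t_0$. See \cite[Chapter~3, \S3]{dc}.
\end{itemize}

\subsection{Positive definite kernels}
A kernel can serve as a covariance function, or as the reproducing kernel of a Hilbert space, exactly when it has the following property.

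\begin{definition}
A symmetric function $k:X\times X\to\R$ is positive definite if $v^\top\GG v\ge0$ whenever $v\in\R^N$ and $\GG=\{k(x_i,x_j)\}$ is the Gram matrix of finitely many points $x_1,\ldots,x_N\in X$.
\end{definition}

By Schoenberg \cite{s}, the Gaussian kernel of a metric space is positive definite for \emph{all} $\lambda>0$ precisely when the space embeds isometrically in a Hilbert space. Among complete Riemannian manifolds this leaves only the Euclidean spaces, as shown by Feragen--Lauze--Hauberg \cite{flh} and Jayasumana \emph{et al.} \cite{j}. On a closed manifold of positive dimension, these results rule out some values of $\lambda$.

Every $\lambda$ was ruled out on the circle by Da Costa--Mostajeran--Ortega \cite{cmo}, who estimated an eigenvalue of a large circulant matrix by means of partial theta functions. As they note, the result also follows from criteria of Wood \cite{w} and Gneiting \cite{gn}. Li \cite{li} carried their matrix over to a nearly shortest non-contractible closed geodesic, using Cartan's existence theorem, a homotopy argument and the continuity of eigenvalues. Later, Da Costa--Mostajeran--Ortega--Said \cite{cmos} treated compact symmetric spaces by finding isometrically embedded circles in the simply connected ones.

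\subsection{Further comments}
The argument of \cite{li} can already be shortened with known results. A shortest non-contractible loop exists and is an isometrically embedded circle (see, \emph{e.g.}, Venet \cite[Lemmas~4 and~5]{v}), and the necessary conditions in \cite[\S4.4]{gn} apply to this circle. That route still needs the existence of the loop, the absence of short-cuts across it, and a theorem about the circle. The proof below uses none of the three.

The principle behind it is classical: a positive definite kernel which is regular along the diagonal is regular everywhere. Gneiting \cite[\S4.4]{gn} uses this principle on the circle, and Buescu--Paix\~ao--Oliveira \cite{bpo} derive versions of it from Gram matrices of order at most five. It is also classical that $d_g(p,\bullet)$ is not differentiable at a point farthest from $p$; compare Berger's lemma in the proof of the sphere theorem \cite[Chapter~13]{dc}. Our contribution is to combine these two ideas in a single second difference. Neither is invoked as a theorem.

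\section{Non-positive definiteness of the Gaussian kernel on four points}\label{sec: proof}

We prove the theorem of \S\ref{sec: main} in the following sharper form.

\begin{theorem}\label{thm: four}
Let $(\M,g)$ be a closed Riemannian manifold of positive dimension, and let $\lambda>0$. There are four points of $\M$ whose Gram matrix for $e^{-\lambda d_g^2(\bullet,\bullet)}$ is not positive semi-definite.
\end{theorem}

\begin{proof}
Fix $p\in\M$. By compactness there is a point $q$ farthest from $p$; put $D:=d_g(p,q)>0$. Let $\gamma$ be the geodesic given by (G1). Take $h\in\,]0,D[$ so small that (G2) applies on $[D-h,D+h]$, and set
\[
x_1:=\gamma(D-h),\qquad x_2:=\gamma(D)=q,\qquad x_3:=\gamma(D+h),\qquad x_4:=p.
\]
Write $f(t):=e^{-\lambda t^2}$ and $r:=d_g(p,x_3)$. By (G1) and (G2), the Gram matrix of these points is
\[
\GG=\begin{bmatrix}
1&f(h)&f(2h)&f(D-h)\\
f(h)&1&f(h)&f(D)\\
f(2h)&f(h)&1&f(r)\\
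f(D-h)&f(D)&f(r)&1
\end{bmatrix}.
\]
Define
\[
A:=6-8f(h)+2f(2h),\qquad B:=f(D-h)-2f(D)+f(r).
\]
For the vector $v:=(1,-2,1,-B)^\top$ we have
\begin{equation}\label{eq: form}
v^\top\GG v=A-2B^2+B^2=A-B^2.
\end{equation}

Now let $h\to0^+$. Since $f(t)=1-\lambda t^2+O(t^4)$,
\begin{equation}\label{eq: A}
A=6-8(1-\lambda h^2)+2(1-4\lambda h^2)+O(h^4)=O(h^4).
\end{equation}
On the other hand, $r\le D$ because $q$ is farthest from $p$. Hence $f(r)\ge f(D)$, and
\begin{equation}\label{eq: B}
B\ge f(D-h)-f(D)=2\lambda De^{-\lambda D^2}h+O(h^2).
\end{equation}
Thus $B\ge ch$ for all small $h$, where $c:=\lambda De^{-\lambda D^2}>0$. By \eqref{eq: form} and \eqref{eq: A},
\[
v^\top\GG v\le O(h^4)-c^2h^2<0
\]
once $h$ is small enough.
\end{proof}

It is instructive to see where the argument breaks down on $\R^n$, whose Gaussian kernel is positive definite. There a geodesic keeps moving away from $p$, so $r=D+h$. Then $B$ is a second difference of the smooth function $f$, and $B^2=O(h^4)$. On a closed manifold the distance from $p$ has to stop growing at $q$, and this makes $B$ of order $h$.

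\section{Remarks}

The number four in Theorem~\ref{thm: four} cannot be lowered. Any three points of a metric space embed isometrically in the Euclidean plane, so their Gaussian Gram matrix is positive semi-definite. The same observation is used by Z.~Li \cite[Proposition~1]{zli}, who shows with a different four-point configuration that certain geodesic Mat\'ern kernels on positive definite matrices fail at large length-scales.

For the equidistributed samples of \cite{cmo,li}, the number of points needed to find a negative eigenvalue tends to infinity with $\lambda$. Here the number of points stays fixed and the spacing shrinks instead. Since \cite[\S4]{li} asks for a quantitative account of the scales at which positive definiteness is lost, we record an explicit sufficient condition: it is enough that $\gamma$ minimises length on $[D-h,D+h]$ and that
\[
0<h\le\tfrac14De^{-\lambda D^2}.
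\]
Indeed, with $u:=e^{-\lambda h^2}$, the inequality $e^x\ge1+x$ gives
\begin{align*}
A&=6-8u+2u^4=2(1-u)^2(u^2+2u+3)\le12\lambda^2h^4,\\
B&\ge e^{-\lambda D^2}\big(e^{\lambda h(2D-h)}-1\big)\ge\lambda hDe^{-\lambda D^2}\ge4\lambda h^2,
\end{align*}
and therefore $v^\top\GG v\le-4\lambda^2h^4$.

Finally, very little about the Gaussian was used. Let $f:[0,D]\to\R$ be non-increasing, with a negative left derivative at $D$, and suppose that $f(t)=1-at^2+o(t^2)$ as $t\to0^+$ for some $a\ge0$. Then $A=o(h^2)$, while $B\ge ch$ for some $c>0$ and all small $h$. So the same four points show that $f\circ d_g$ is not positive definite. This covers, for instance, $e^{-\lambda d_g^{\alpha}}$ for all $\alpha\ge2$ and $\lambda>0$, and $(1+\lambda d_g^2)^{-\beta}$ for all $\beta,\lambda>0$.

\end{document}
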